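# Distributionally robust commitment is as hard as the existential theory of the reals

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust Stackelberg games were introduced as a middle ground between Bayesian and worst-case uncertainty about the follower. We ask whether they are also a middle ground computationally, and show that they are not unless NP = ∃ℝ. Consider a two-player normal-form game whose ambiguity set is a Wasserstein ball over follower payoff matrices, with the Frobenius norm as ground metric. For every fixed rational radius and integer order, deciding whether the leader can guarantee a given utility is ∃ℝ-complete, even with a single nominal utility function. For order two, it is also ∃ℝ-complete when the follower has three actions. The Bayesian problem is in NP, and so is the worst-case problem over a Frobenius ball. The optimal strategies are universal: they can form any finite simplicial complex, and a unique optimal strategy can have exponential algebraic degree. Finally, we show that approximating the value of a game with $n$ leader actions to within $\varepsilon$ by a finite set of follower utilities takes $\Theta(\varepsilon^{1-n})$ of them in the worst case. In particular, the existing incremental mixed-integer algorithm fails to terminate on a $2\times3$ game.

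## 1 Introduction

In a Stackelberg game, a leader announces a mixed strategy and a follower best responds to it. With known payoffs, an optimal strategy to commit to can be found by linear programming [7]. In applications, however, the leader usually has only an estimate of the follower's payoffs.

One response is Bayesian: the leader places a prior on finitely many follower types. This problem is NP-hard [7], but it has a mixed-integer linear formulation of polynomial size [12]. It is therefore in NP and has rational solutions. Bilevel linear programming in general is in NP [5].

A second response is to plan for the worst case. Letchford, Conitzer and Munagala [11] proved NP-hardness for interval uncertainty about follower payoffs. NP-hardness is also known for approximate best responses [9] and for players with convex risk measures [15].

Ananthanarayanan and Kroer [2] interpolate between the two responses. Their leader maximizes expected utility against the worst distribution over follower utilities in an ambiguity set. They prove that an optimal strategy exists. For Wasserstein balls, they give a single mixed-integer program (MIP) when the set of possible utilities is finite. When it is infinite, they give an algorithm that solves a growing sequence of MIPs.

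Can that sequence be replaced by one small MIP, as in the Bayesian case? Does it even end? NP-hardness does not decide these questions. The relevant class turns out to be ∃ℝ, which consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP and is conjectured to be larger.

In normal-form games, ∃ℝ-completeness [14] and algebraic universality [8] are familiar for Nash equilibria with three players. In robust optimization, Poss, Kurtz, Goerigk and Henke [13] prove ∃ℝ-completeness for decision-dependent polyhedral uncertainty, where the input can specify arbitrary products of variables. Our input can be just a bimatrix game, and the ambiguity set does not depend on the leader's decision. We know of no earlier ∃ℝ-hardness result for two-player normal-form commitment.

### 1.1 Our contributions

Let DR-Commit be the problem of deciding whether the optimal leader utility in the Frobenius–Wasserstein model of [2] is at least a given number, all data being rational.

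**Theorem 1.** *Fix a rational radius $\theta>0$.*

1. *For every fixed integer Wasserstein order $t\ge1$, DR-Commit is ∃ℝ-complete, even with one nominal follower utility.*
2. *For $t=2$, it is ∃ℝ-complete even with three follower actions.*

*In both cases the leader's payoff may be taken to depend only on the follower's action, and all nominal follower payoffs to lie in $[1/4,3/4]$.*

Thus no exact mixed-integer linear formulation can be constructed in polynomial time unless NP = ∃ℝ. In the first case, setting $\theta=0$ gives a polynomial-time problem, and setting $t=\infty$ (with $\theta\le1/4$) gives a problem in NP (Proposition 1). The additional difficulty comes from the distributional model itself.

The first part follows from a realization theorem: every nonempty bounded set defined by rational quadratic inequalities is, up to an affine embedding, the set of optimal strategies of a game (Theorem 2). We also give a tight, unconditional bound on the number of follower utilities needed to approximate the value (Theorem 3). This yields an iteration lower bound for the algorithm of [2].

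## 2 Distributionally Robust Stackelberg Games

The leader has $n$ actions and strategy simplex $\Delta^l$, and the follower has $m$ actions. The leader's utility $u_l(x,b)\in[0,1]$ is linear in $x\in\Delta^l$. A follower utility is a matrix $U\in E^f=[0,1]^{n\times m}$. Put

$$BR(x,U)=\arg\max_b\,(U^\top x)_b,\qquad h(x,U)=\max_{b\in BR(x,U)}u_l(x,b).$$

Unmarked norms are Euclidean or Frobenius. The nominal distribution is $\nu=\sum_{j=1}^k\nu_j\delta_{\hat U_j}$, and $W_t$ is the order-$t$ Wasserstein distance on $E^f$. The leader's objective is

$$g(x)=\inf_{W_t(\mu,\nu)\le\theta}\ \mathbb E_{U\sim\mu}\,h(x,U).$$

A maximizer of $g$ is a *distributionally robust strong Stackelberg solution* (DRSSS). One always exists [2, Theorem 1], and we write OPT for its value.

For a finite set $F\subset E^f$ containing the nominal matrices, define $g_F\ge g$ by restricting $\mu$ to be supported on $F$. Let $\mathrm{OPT}(F)=\max_x g_F(x)$.

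### 2.1 The worst-case distribution

Let $d_{jb}(x)$ be the distance from $\hat U_j$ to the nonempty polytope $\{U\in E^f:b\in BR(x,U)\}$. The following formula is a primal form of the duality of Gao and Kleywegt [10] used in [2]. Similar formulas appear for chance constraints [6].

**Lemma 1.** *For every $x\in\Delta^l$,*

$$g(x)=\min\Big\{\sum_{j,b}p_{jb}\,u_l(x,b)\ :\ p\ge0,\ \ \sum_bp_{jb}=\nu_j\ \ \forall j,\ \ \sum_{j,b}p_{jb}\,d_{jb}(x)^t\le\theta^t\Big\}.\tag{1}$$

*Moreover, for a fixed instance and any $\eta\in(0,1)$, there is a set $F$ of size $O(\eta^{1-n})$ with $g_F\le g+2t\eta\sqrt{nm}/\theta$ on $\Delta^l$.*

*Proof.* Given $\mu$ in the ball, couple it optimally with $\nu$. Let $p_{jb}$ be the probability that the nominal type is $j$ and the follower plays $b$. Then $p$ is feasible in (1) and has value $\mathbb E_\mu h$. So $g(x)$ is at least the minimum.

For the converse, put $D=\sqrt{nm}$. Let $I_b$ have ones in column $b$ and zeros elsewhere, and call $(1-\eta)U+\eta I_b$ the *tilt* of $U$. It lies in $E^f$, within distance $\eta D$ of $U$.

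Suppose $b\in BR(x,U)$ and $\|x-x'\|_1\le\eta$. Then $b$ is the unique best response to $x'$ under the tilt, since its advantage over any other action is at least $\eta-(1-\eta)\eta>0$. In particular, $d_{jb}(x')\le d_{jb}(x)+\eta D$.

Take an $\ell_1$ $\eta$-net of $\Delta^l$ of size $O(\eta^{1-n})$. Let $F$ contain the nominal matrices and, for each net point $x'$ and each $j,b$, the tilt of the matrix attaining $d_{jb}(x')$. For every $x,j,b$, some matrix of $F$ within distance $d_{jb}(x)+2\eta D$ of $\hat U_j$ then has $b$ as its unique best response to $x$.

Let $p$ be optimal in (1). Move mass $(1+2\eta D/\theta)^{-t}p_{jb}$ from $\hat U_j$ to this matrix, and leave the remaining mass in place. By Minkowski's inequality, the resulting distribution is in the ball. The remaining mass is at most $2t\eta D/\theta$, so $g_F(x)$ exceeds the minimum by at most this amount. Since $g\le g_F$ and $\eta$ is arbitrary, both claims follow. ∎

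**Lemma 2.** *For each fixed integer $t\ge1$, DR-Commit is in ∃ℝ.*

*Proof.* By linear programming duality in (1), $g(x)\ge g_0$ if and only if there are $\lambda\ge0$ and $\psi\in\mathbb R^k$ with

$$\sum_j\nu_j\psi_j-\lambda\theta^t\ge g_0,\qquad \psi_j\le u_l(x,b)+\lambda\, d_{jb}(x)^t\quad\forall j,b.$$

The matrix attaining $d_{jb}(x)$ solves a convex quadratic program with linear constraints, so it is characterized by its KKT conditions. These are polynomial in $x$, the matrix and the multipliers. Quantify existentially over these variables, the distances, $\lambda$ and $\psi$. ∎

The next lemma lets us adjust the radius.

**Lemma 3.** *Replacing every leader action by $L^2$ identical copies, and $\theta$ by $L\theta$, does not change OPT.*

*Proof.* Let $x'$ be a strategy of the new game, and let $x$ be obtained by summing over copies. Copying the rows of a perturbed matrix shows that the new distances satisfy $d'_{jb}(x')\le L\,d_{jb}(x)$. If $x'$ splits probability evenly among copies, averaging the copies of each row gives the reverse inequality, by convexity of the squared norm. Now apply (1). ∎

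### 2.2 The cost of changing a best response

Fix $x$ and one nominal matrix, and drop the index $j$. Write $\hat U=\frac12J+\sigma V$, where $J$ is the all-ones matrix and $\sigma>0$. We call $v=V^\top x$ the vector of *scores*. Best responses are the actions of highest score. Specifying an affine function on $\Delta^l$ as the score of each action determines $V$.

Let $\bar d_b(x)\le d_b(x)$ be the distance from $\hat U$ to the set of all *real* matrices under which $b$ is a best response to $x$. By Cauchy–Schwarz, the smallest change to $V$ that adds a vector $w$ to the scores is $xw^\top/\|x\|^2$, of norm $\|w\|/\|x\|$. Hence

$$\bar d_b(x)=\frac{\sigma}{\|x\|}\min\{\|w\|:\ v+w\text{ has a largest coordinate at }b\}.\tag{2}$$

For a set $T$ of actions with mean score $s$, define

$$w_c=\begin{cases}s-v_c,&c\in T,\\0,&c\notin T,\end{cases}\qquad Z_T=\frac{xw^\top}{\|x\|^2}.$$

*Pooling* $T$ means replacing $V$ by $V+Z_T$. This sets all scores in $T$ to $s$ and moves $\hat U$ by $\sigma\|w\|/\|x\|$. We call $T$ *tight for $b$* if $b\in T$, all other scores in $T$ are at least $s$, and all scores outside $T$ are at most $s$. Pooling a tight set is the classical solution of isotonic regression for a tree order [4].

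**Lemma 4.**

(a) *If $\sigma\|V\|\le1/2$, then pooling any set gives a matrix in $E^f$.*

(b) *Every $b$ has a tight set. Pooling it gives the unique nearest real matrix under which $b$ is a best response. In particular, $d_b=\bar d_b$ if $\sigma\|V\|\le1/2$.*

(c) *If $v_c\le v_b$, then $\bar d_c(x)\ge\bar d_b(x)$.*

*Proof.* (a) We have $\langle V+Z_T,Z_T\rangle=s\sum_cw_c/\|x\|^2=0$. Thus $\|V+Z_T\|\le\|V\|$, and every entry of the new matrix is within $1/2$ of $1/2$.

(b) The equation $s-v_b=\sum_{c\ne b}\max(v_c-s,0)$ has a solution $s$ by continuity. The set $\{b\}\cup\{c:v_c>s\}$ is then tight.

Now let $T$ be any tight set. After pooling, $b$ is a best response. For an arbitrary matrix $Z$, let $f_c$ be the score of $b$ minus the score of $c$ under $V+Z$. Since $w_b=\sum_{c\in T\setminus\{b\}}(v_c-s)$ and $\langle V,Z_T\rangle=-\|Z_T\|^2$,

$$\langle Z,Z_T\rangle=\|Z_T\|^2+\frac1{\|x\|^2}\sum_{c\in T\setminus\{b\}}(v_c-s)f_c.\tag{3}$$

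If $b$ is a best response under $V+Z$, every term of the sum is nonnegative. Therefore

$$\|Z\|^2\ge\|Z_T\|^2+\|Z-Z_T\|^2.\tag{4}$$

(c) Take a vector with a largest coordinate at $c$ and exchange its coordinates $b$ and $c$. This does not increase its distance from $v$. Apply (2). ∎

## 3 Games with a Single Nominal Utility

### 3.1 Worst-case uncertainty

Against the worst matrix in a Frobenius ball, which is the case $k=1$, $t=\infty$, only one quadratic inequality matters.

**Proposition 1.** *Suppose that the closed Frobenius ball $\mathcal B$ of radius $\theta>0$ around $\hat U$ lies in $E^f$. Deciding whether some $x$ has $\inf_{U\in\mathcal B}h(x,U)\ge g_0$ is in NP.*

*Proof.* We first show that

$$\inf_{U\in\mathcal B}h(x,U)=\min\{u_l(x,b):\bar d_b(x)<\theta\}.$$

If $\bar d_b(x)<\theta$, a small tilt makes $b$ the unique best response under a matrix in $\mathcal B$. Conversely, let $U\in\mathcal B$ and $b\in BR(x,U)$. If $\bar d_b(x)\ge\theta$, then $U$ is the pooled matrix of Lemma 4(b). As $\theta>0$, some nominal score exceeds the pooled mean. So a nominal best response, which has distance zero, is pooled and belongs to $BR(x,U)$. In all cases $BR(x,U)$ contains an action at distance less than $\theta$, which proves the formula.

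By Lemma 4(c), the actions at distance less than $\theta$ form a prefix of the actions ordered by decreasing score. Guess the order, the prefix, and a tight set for the first action after the prefix, if there is one. The order, the tightness, and the conditions $u_l(x,b)\ge g_0$ on the prefix are linear in $x$. The only remaining condition is $\sigma^2\|w\|^2\ge\theta^2\|x\|^2$. Feasibility of rational linear inequalities together with one quadratic inequality is in NP [16]. ∎

### 3.2 Wasserstein uncertainty

For finite $t$, the adversary can move a small mass a long way, so many distances matter at once. We build a game in which each of these distances tests its own quadratic inequality. Actions that are more expensive to induce will do proportionally more harm to the leader.

**Theorem 2.** *Fix an integer $t\ge1$. Let $q_1,\dots,q_M$ be integer polynomials of degree at most two in $N$ variables, and let*

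$$S=\{z\in\mathbb R^N:q_j(z)\ge0\text{ for all }j\}.$$

*Suppose that the positive integer $H$ bounds the absolute values of all coefficients, and that $S\subseteq[-H,H]^N$.*

*In time polynomial in $N,M,H$, one can construct a rational game with $k=1$ and $n=N+1$, a rational affine bijection $\varphi$ from $\mathbb R^N$ to the affine hull of $\Delta^l$ with $\varphi(S)\subseteq\Delta^l$, and rationals $\rho\ge\theta_0\ge1/\mathrm{poly}(N,M,H)$, such that for all $\theta\in(0,\theta_0)$,*

$$g(x)\le1-(\theta/\rho)^t\quad\text{on }\Delta^l,\qquad\text{with equality exactly on }\varphi(S).$$

*The leader's payoff depends only on the follower's action, and the entries of $\hat U$ lie in $[1/4,3/4]$.*

*Proof.* By adding a polynomial, we may assume that $q_1=0$.

**Constants.** Put

$$K=2M+4(n+1)(n+2),\qquad C_j=K^2j^4+K\sum_{i=1}^j(2i-1)^2.$$

For $j=1,\dots,M$, choose a positive rational $R_j$ such that

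$$e_j:=R_j^2/n-C_j\in\Big[\frac{2j-1}{16},\frac{2j}{16}\Big].$$

The permitted intervals for the $R_j$ have inverse-polynomial length, so a common denominator of polynomial magnitude suffices. With $R_0=e_0=0$, we have

$$\tfrac1{16}\le e_j-e_{j-1}\le\tfrac3{16},\qquad R_j^2-R_{j-1}^2\ge1,\qquad R_M\ge n.$$

Write $y=x-\frac1n\mathbf 1$, and define

$$\delta=\frac1{4nH\lceil R_M\rceil},\qquad\varphi(z)=\tfrac1n\mathbf 1+\delta\Big(z_1,\dots,z_N,-\sum_iz_i\Big).$$

On $\varphi(S)$ we have $\|y\|\le\delta nH\le1/(4R_M)$. In particular, $\varphi(S)\subseteq\Delta^l$. Next let

$$\tilde q_j(y)=\frac{\delta^2}{32n^2H}\,q_j(y_1/\delta,\dots,y_N/\delta),\qquad P_j=e_j+R_j^2\|y\|^2+\tilde q_j(y),\qquad P_0=0.$$

Each $q_j$ has at most $n^2$ monomials, so the absolute values of the coefficients of $\tilde q_j$ sum to at most $1/32$. A strategy lies in $\varphi(S)$ exactly when all $\tilde q_j(y)\ge0$. Since $\|x\|^2=1/n+\|y\|^2$ on $\Delta^l$,

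$$C_j+P_j=R_j^2\|x\|^2+\tilde q_j(y).\tag{5}$$

**Sums of squares.** Write $P_j-P_{j-1}=\xi^\top A\xi$, with $\xi=(1,y)$ and $A$ symmetric. Then $A$ is a diagonal matrix with diagonal entries at least $1/16$, plus a matrix whose entries have absolute sum at most $1/16$. So $A$ is diagonally dominant, and the standard decomposition [3]

$$\xi^\top A\xi=\sum_{i<i'}|A_{ii'}|\big(\xi_i+\operatorname{sgn}(A_{ii'})\,\xi_{i'}\big)^2+\sum_i\Big(A_{ii}-\sum_{i'\ne i}|A_{ii'}|\Big)\xi_i^2$$

has $(n+1)(n+2)/2$ nonnegative weights.

By Lagrange's theorem, half of each weight is a sum of four rational squares. The weights have numerators and denominators of polynomial magnitude, so exhaustive search finds these squares in polynomial time. Take each resulting affine form with both signs, and add $2M$ zero forms. We obtain rational affine functions $a_{j1},\dots,a_{jK}$ of $x$ with

$$\sum_{\ell}a_{j\ell}=0,\qquad\sum_\ell a_{j\ell}^2=P_j-P_{j-1}.\tag{6}$$

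On $\varphi(S)$ we have $P_j-P_{j-1}\le\frac3{16}+\frac1{16}+\frac1{16}<\frac12$. Since the forms come in opposite pairs,

$$|a_{j\ell}|\le\tfrac12\quad\text{on }\varphi(S).\tag{7}$$

**The game.** For $j\in[M]$ and $\ell\in[K]$, the follower has the following actions.

| Action | Score | Leader's payoff |
|---|---|---|
| regular $(j,\ell)$ | $-2j+a_{j\ell}$ | $1$ |
| guard $(j,\ell)$ | $-2j+a_{j\ell}+4KM^2(a_{j\ell}-1)$ | $0$ |
| probe $j$ | $-2j-1-Kj^2$ | $1-(R_j/R_M)^t$ |

Choose a polynomially bounded integer $1/\sigma$ with $\sigma\|V\|\le1/4$. Set $\hat U=\frac12J+\sigma V$, $\rho=\sigma R_M$ and $\theta_0=\sigma R_1$.

Let $T_j$ consist of probe $j$ and all regular actions $(i,\ell)$ with $i\le j$, and put $s_j=-2j-1$. By (6), the differences between these regular scores and $s_j$ sum to

$$K\sum_{i\le j}\big(2(j-i)+1\big)=Kj^2.$$

Hence $T_j$ has mean score $s_j$ at every $x$. Again by (6), its pooling vector has squared norm

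$$K^2j^4+\sum_{i\le j}\sum_\ell\big(2(j-i)+1+a_{i\ell}\big)^2=C_j+P_j.$$

By (5), pooling $T_j$ moves $\hat U$ by $\sigma r_j(x)>0$, where

$$r_j(x)^2=R_j^2+\tilde q_j(y)/\|x\|^2.\tag{8}$$

Note also that every probe has score at most $-3-K$, which is less than every $s_j$.

**Upper bound.** Let $x\in\Delta^l$ be arbitrary, and pool $T_j$. The resulting matrix lies in $E^f$ by Lemma 4(a).

If an unpooled regular action $(i,\ell)$ has score above $s_j$, then $a_{i\ell}>2(i-j)-1\ge1$, so its guard has a still higher score. Therefore, after pooling, either probe $j$ or a guard is a best response. Call this action $b$. It satisfies $d_b(x)\le\sigma r_j(x)$ and $u_l(x,b)\le1-(R_j/R_M)^t$.

In (1), place mass $\min\{1,(\theta/(\sigma r_j(x)))^t\}$ on $b$, and place the rest on a nominal best response. This gives

$$g(x)\le1-\Big(\frac{R_j}{R_M}\Big)^t\min\Big\{1,\Big(\frac{\theta}{\sigma r_j(x)}\Big)^t\Big\}.\tag{9}$$

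Since $q_1=0$, we have $r_1(x)=R_1$, and (9) yields $g(x)\le1-(\theta/\rho)^t$. If $x\notin\varphi(S)$, then $r_j(x)<R_j$ for some $j$ by (8). As $\theta<\sigma R_j$, (9) then yields strict inequality.

**Lower bound.** Let $x\in\varphi(S)$. By (7), the regular action $(i,\ell)$ has score above $s_j$ if $i\le j$, and below $s_j$ if $i>j$. Every guard has score at most $-\frac32-2KM^2$, which is below the score of probe $M$.

Thus $T_j$ is tight for probe $j$. By Lemma 4(b) and (8), probe $j$ is at distance $\sigma r_j(x)\ge\sigma R_j$. By Lemma 4(c), every guard is at distance at least $\sigma R_M$. Consequently every action $b$ satisfies

$$u_l(x,b)\ge1-\big(d_b(x)/\rho\big)^t.$$

Averaging over any feasible $p$ in (1) gives $g(x)\ge1-(\theta/\rho)^t$. ∎

Our reductions start from ETR-INV. This problem asks whether a system of equations of the forms $z_a=1$, $z_a+z_b=z_c$ and $z_az_b=1$ has a solution in $[1/2,2]^N$. It is ∃ℝ-complete [1, Theorem 7].

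*Proof of Theorem 1, part 1.* Membership is Lemma 2. Write an ETR-INV instance, including its range constraints, as integer quadratic inequalities, and apply Theorem 2 with $H=2$. Choose a polynomially bounded integer $L$ with $\theta/L<\theta_0$. At radius $\theta/L$, we have $\mathrm{OPT}\ge1-(\theta/(L\rho))^t$ if and only if the system is solvable, because OPT is attained. Lemma 3 changes the radius to $\theta$. ∎

**Corollary 1.** *For every integer $t\ge1$, the following occur in rational instances with one nominal utility.*

1. *The set of DRSSSs is homeomorphic to any prescribed nonempty finite simplicial complex.*
2. *The DRSSS is unique and its coordinates generate $\mathbb Q(\alpha)$, for any prescribed real algebraic number $\alpha$.*
3. *The instance has size polynomial in $N$, and its unique DRSSS has a coordinate of degree $2^N$ over $\mathbb Q$.*

*Proof.* When $S\ne\emptyset$ in Theorem 2, the set of DRSSSs is $\varphi(S)$.

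For (1), pass to the barycentric subdivision, whose faces are the cliques of its edge graph. It is realized by $z\ge0$, $\sum_iz_i=1$, and $z_iz_{i'}\le0$ for distinct nonadjacent vertices $i,i'$.

For (2), impose $z_{i+1}=z_1z_i$ for $1\le i<\deg\alpha$. Write the minimal polynomial of $\alpha$ as a linear equation in the $z_i$, and restrict $z_1$ to a rational interval isolating $\alpha$.

For (3), impose $z_1^2=2$, $z_{i+1}^2=z_i$ and $1\le z_i\le2$. Then $z_N=2^{1/2^N}$, which has degree $2^N$ by Eisenstein's criterion. ∎

## 4 Games with Three Follower Actions

We now use many nominal types in place of many actions. Each type has a *target* action, and sending all types to their targets uses up the transport budget. The adversary can improve on this plan exactly when a constraint is violated.

*Proof of Theorem 1, part 2.* Take an ETR-INV instance with $N$ variables. Let $n=N+1$ and $z_i=\frac14+2Nx_i$ for $i\le N$. Every $z\in[1/2,2]^N$ comes from a unique strategy, and all coordinates of that strategy are at least $1/(8N)$.

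**Constraint types.** We write the instance as a list of constraints $AB\ge1$ or $AB\le1$, where $A$ and $B$ are affine functions with values in $[1/4,3N]$ throughout $\Delta^l$. The ranges become $z_a\cdot2\ge1$ and $z_a\cdot\frac12\le1$. The equations become

$$z_a\cdot1=1,\qquad z_az_b=1,\qquad\Big(1+\frac{z_a+z_b-z_c}{12N}\Big)\cdot1=1,$$

each split into two inequalities. We add two *reference* constraints, $1\cdot1\ge1$ and $1\cdot1\le1$.

For each constraint put

$$\alpha=3NB-\frac A{12N},\qquad\beta=3NB+\frac A{12N}.$$

Then $\beta^2-\alpha^2=AB$. Since $A\le12N^2B$, we also have $0<\alpha<\beta\le2\alpha$ on $\Delta^l$.

Create a type of weight $1$ whose scores for actions $0,1,2$ are $(0,-\alpha,-\beta)$. Its target is action $1$ if the constraint is $AB\ge1$, and action $2$ otherwise. For any type $j$, let $\gamma_j=\alpha_j$ if its target is $1$, and $\gamma_j=\beta_j$ if its target is $2$.

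**Filler types.** On $\Delta^l$, the sum of $\gamma_j^2$ over the constraint types equals $x^\top Gx$ for a symmetric matrix $G$ with positive entries. For a large enough, polynomially bounded integer $\Gamma$,

$$\Gamma\|x\|^2-x^\top Gx=\sum_{i<i'}8NG_{ii'}\Big(x_i-\frac{x_{i'}}{8N}\Big)^2+\sum_i\omega_ix_i^2$$

with all $\omega_i>0$. Indeed, the cross terms on the two sides agree, and $\Gamma$ can absorb the diagonal terms.

For each square on the right, create a type whose weight is its coefficient, whose $\alpha$ is the form being squared, and whose $\beta$ is $2$. Its target is action $1$. Add one more filler with $\alpha=0$, $\beta=2$ and target $1$. Choose its weight so that the total weight is $\Gamma Q^2/2$, where $Q$ is a polynomially bounded multiple of the denominator of $\theta$. Normalizing the weights gives $\nu$ with

$$\sum_j\nu_j\gamma_j^2=2\|x\|^2/Q^2.\tag{10}$$

Choose a polynomially bounded integer $1/\sigma$ with $\sigma\|V_j\|\le1/4$ for all score matrices $V_j$, and let $\hat U_j=\frac12J+\sigma V_j$. We work at radius $\theta'=\sigma/Q$. The ratio $\theta/\theta'$ is a polynomially bounded integer, so Lemma 3 will change the radius to $\theta$.

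The leader's payoffs for actions $0,1,2$ are $1,\kappa,0$. Here $\kappa>0$ is an inverse-polynomial rational with $\kappa(1+\alpha_j^2)\le1$ on $\Delta^l$ for all $j$.

**Distances.** Put $c=\sigma^2/(2\|x\|^2)$. For a constraint type, $\{0,1\}$ is tight for action $1$ and $\{0,2\}$ is tight for action $2$. Therefore

$$d_{j1}^2=c\alpha_j^2,\qquad d_{j2}^2=c\beta_j^2.$$

For a filler type, $|\alpha_j|\le1$. Pooling $\{0,1\}$ gives $d_{j1}^2\le c\alpha_j^2$, with equality when $\alpha_j\ge0$. Also $d_{j2}^2\ge c\beta_j^2$ by (2), since inducing action $2$ requires $w_2-w_0\ge\beta_j$.

By (10), the plan that sends every type to its target costs at most $c\sum_j\nu_j\gamma_j^2=\theta'^2$. It is thus feasible in (1) for every $x$. Its value $g_0$ is $\kappa$ times the total probability of the types with target $1$, and does not depend on $x$.

**If a constraint fails, then $g(x)<g_0$.** Let $P=AB>0$ be its product at $x$, and let $\eta>0$ be small.

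Suppose the constraint requires $P\ge1$. Switch mass $\eta$ of its type from action $1$ to action $2$. Switch mass $\eta P$ of the reference type with target $2$ to action $1$. The changes in cost are $c\eta P$ and $-c\eta P$, and the value changes by $\kappa\eta(P-1)<0$.

Suppose instead that it requires $P\le1$. Make the opposite switches, using the other reference type. The cost is again unchanged, and the value changes by $\kappa\eta(1-P)<0$.

**If all constraints hold, then $g(x)=g_0$.** All coordinates of $x$ are now at least $1/(8N)$, so every $\alpha_j\ge0$. The target plan therefore costs exactly $\theta'^2$.

Let $\lambda=\kappa/c$. For $b=0,1,2$, the quantity $u_l(x,b)+\lambda d_{jb}^2$ is at least

$$1,\qquad\kappa(1+\alpha_j^2),\qquad\kappa\beta_j^2,$$

respectively, with equality at the target. We have $\beta_j^2-\alpha_j^2\ge1$ for types with target $1$, and $\beta_j^2-\alpha_j^2\le1$ for types with target $2$. By the choice of $\kappa$, the target minimizes this quantity for every type. So the target plan minimizes the Lagrangian of (1) and exhausts the budget, which makes it optimal.

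Hence $\mathrm{OPT}\ge g_0$ if and only if the ETR-INV instance is solvable. ∎

## 5 Algorithms Based on Finite Sets of Follower Utilities

Algorithm 1 of [2] replaces $E^f$ by a finite set and enlarges that set one round at a time. We now determine how large such a set must be, however it is chosen.

**Theorem 3.** *For every fixed instance and $\varepsilon\in(0,1)$, some set $F$ of size $O(\varepsilon^{1-n})$ satisfies $\mathrm{OPT}(F)\le\mathrm{OPT}+\varepsilon$.*

*Conversely, for each $n\ge2$ there is an $n\times(n+1)$ game with $k=1$ in which, for any fixed $t\ge1$ and $\theta\in(0,1/4)$, every such $F$ has size $\Omega(\varepsilon^{1-n})$ as $\varepsilon\to0$.*

*Proof.* The upper bound follows from Lemma 1.

For the lower bound, the follower either guesses the leader's action or opts out. Guess $c\in[n]$ has score $x_c$ and gives the leader $1$. Opting out, action $0$, has the constant score $-1/(1+r)$, where $r=\sqrt{n+1}$, and gives the leader $0$. Let $\hat U=\frac12J+\frac14V$.

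The mean of all $n+1$ scores is $s=1/(r(1+r))<1/(n+1)$. The vector $w$ that pools all actions satisfies

$$w_0=\frac1r,\qquad\|w\|^2=\|x\|^2+\frac1{(1+r)^2}-r^2s^2=\|x\|^2.$$

Thus $Z(x):=xw^\top/\|x\|^2$ has norm $1$ for every $x$. The entries of $\hat U$ lie in $[1/4,3/4]$, so $\hat U+\frac14Z(x)\in E^f$ and $d_0(x)\le1/4$. Equality holds on the $(n-1)$-dimensional simplex

$$X=\{x\in\Delta^l:x_c\ge1/(n+1)\text{ for all }c\},$$

because there the set of all actions is tight for action $0$. By (1), $\mathrm{OPT}=1-(4\theta)^t$.

**A nearly cheapest perturbation affects only a small set of strategies.** Let $\|Z\|\le1+\eta$, and let $X_Z$ be the set of $x\in X$ at which opting out is a best response under $V+Z$. We claim that for small $\eta$, the set $X_Z$ has diameter $O(\eta)$, with a constant depending only on $n$.

Let $f_c(x)$ be the score of action $0$ minus that of guess $c$ under $V+Z$. This is a linear function of $x$. Put $\kappa=1/(n+1)-s>0$. For $x\in X_Z$ and $\eta\le1$, equations (3) and (4) give

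$$0\le f_c(x)\le\eta/\kappa\quad\forall c,\qquad\|Z-Z(x)\|^2\le3\eta.\tag{11}$$

Let $Z'$ be the $n\times n$ matrix obtained by deleting column $0$ of $Z$. Column $0$ of $Z(x)$ has norm at least $1/r$. So if $X_Z$ is nonempty and $\eta$ is small enough,

$$\|Z'\|\le\sqrt{1-1/r^2}+\sqrt{3\eta}\le1-\frac1{4r^2}.$$

Take $x,x'\in X_Z$ and put $y=x-x'$. Since $\sum_cy_c=0$, the terms involving action $0$ cancel, and

$$-\sum_cy_cf_c(y)=\|y\|^2+y^\top Z'y\ge\frac{\|y\|^2}{4r^2}.$$

By (11), the left side is at most $\sqrt n\,\|y\|\,\eta/\kappa$. Hence $\|y\|\le4r^2\sqrt n\,\eta/\kappa$, as claimed.

**Covering.** Suppose that $\mathrm{OPT}(F)\le\mathrm{OPT}+\varepsilon$ for a small $\varepsilon$, and let $\eta=2\varepsilon/(4\theta)^t<1$. Consider the sets $X_Z$ with $\hat U+\frac14Z\in F$ and $\|Z\|\le1+\eta$.

If some $x\in X$ lies in none of them, every matrix of $F$ that induces opting out at $x$ is at distance more than $(1+\eta)/4$ from $\hat U$. Then

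$$g_F(x)\ge1-\frac{(4\theta)^t}{(1+\eta)^t}\ge\mathrm{OPT}+(4\theta)^t\frac\eta{1+\eta}>\mathrm{OPT}+\varepsilon,$$

a contradiction. So at most $|F|$ sets of diameter $O(\varepsilon)$ cover $X$. Comparing $(n-1)$-dimensional volumes gives $|F|=\Omega(\varepsilon^{1-n})$. ∎

**Corollary 2.** *On these games, Algorithm 1 of [2] never terminates in exact arithmetic. If it is stopped once all constraints are violated by at most $\varepsilon$, it needs $\Omega(\varepsilon^{1-n})$ iterations. Both statements hold whichever utility is added in each iteration.*

*Proof.* For $k=1$, iteration $\tau$ uses a set $F$ of at most $\tau$ matrices, including $\hat U$. Its MIP maximizes $\psi-\lambda\theta^t$ over $x\in\Delta^l$, $\lambda\ge0$ and $\psi$, subject to

$$\psi\le\lambda\|U-\hat U\|^t+h(x,U)\qquad\forall U\in F.$$

By linear programming duality, the optimal value is $\mathrm{OPT}(F)$. Suppose that the solution violates this inequality by at most $\varepsilon$ for every $U\in E^f$. Integrating against any $\mu$ in the ball gives $g(x)\ge\mathrm{OPT}(F)-\varepsilon$. Theorem 3 then gives $\tau=\Omega(\varepsilon^{1-n})$. The original stopping rule requires zero violation, which would give this bound for all small $\varepsilon>0$ at once. ∎

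For $n=3$ the game is rational. With opting out as the last column,

$$\hat U=\begin{pmatrix}3/4&1/2&1/2&5/12\\1/2&3/4&1/2&5/12\\1/2&1/2&3/4&5/12\end{pmatrix}.$$

At $t=2$ and $\theta=0.1$ its value is $0.84$, and every finite set of follower utilities gives a strictly larger value. The lower bound concerns certifying the value, since here the uniform strategy is optimal. It also uses the full cube $E^f$, whereas the Inspection Game experiments of [2] use a two-parameter family of utilities.

## 6 Conclusion

We showed that optimal commitment under Frobenius–Wasserstein ambiguity is ∃ℝ-complete with one nominal utility, and, for order two, with three follower actions. The optimal strategies can reproduce arbitrary bounded systems of quadratic inequalities. In the worst case, generating follower utilities adaptively has the same dependence on accuracy as placing a grid on the leader's simplex.

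Our constructions use the Euclidean structure of the ground metric, and we leave open the exact complexity for the entrywise $\ell_1$ and $\ell_\infty$ metrics. We also leave open the case of two follower actions.
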